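# Externally Valid Policies Use Brackets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize optimal personalized policies when treatment can be varied finely and the target population may differ from the experimental population by $\varepsilon$ in Wasserstein distance. If the dependence among potential outcomes is unrestricted and they share a lowest value, a continuously personalized policy has the worst possible welfare guarantee for every $\varepsilon>0$. Maximin policies exist among all measurable policies, and every one of them is piecewise constant outside a null set. With smooth mean responses, the optimal welfare loss is of order $\varepsilon^{2/5}$ in every dimension. For scalar doses satisfying a dominance condition, we find the exact constant and the optimal width of each bracket. Finally, we determine the optimal loss when individual responses obey a modulus of continuity. Under a Hölder modulus, smooth personalization is rate-optimal if and only if the exponent is at least $1/2$.

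## 1 Introduction

Many treatments come in quantities: a drug dose, a cash transfer, hours of training. Policy learning methods for such treatments aim at the dose $a^*(x)$ that is best on average for people with characteristics $x$ (Chen, Zeng, and Kosorok, 2016; Kallus and Zhou, 2018). This dose typically varies continuously with $x$. Rules used in practice often divide people into a few brackets instead. We show that a concern for external validity is enough to make brackets optimal, and we determine how wide they should be.

Our starting point is Adjaho and Christensen (2022), henceforth AC. They evaluate a policy $\tau$ by its *robust welfare* $\mathrm{RW}(\tau;P)$, the lowest welfare over target populations within Wasserstein distance $\varepsilon$ of the experimental population $P$. For two treatments, they show that this criterion depends on the joint distribution of potential outcomes, which experiments do not identify. Optimizing numerically over parametric classes, they find that personalization can be fragile. Their work leaves open what the best externally valid policy looks like and how much personalization it retains.

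We address these questions for general treatment sets, with no restriction on functional form. Let $\mathcal P$ be the set of populations consistent with the experiment. The guarantee that the experiment supports is

$$\underline{\mathrm{RW}}(\tau)=\inf_{P\in\mathcal P}\mathrm{RW}(\tau;P).\tag{1}$$

For two treatments, this is AC's sharp lower bound.

Section 2 computes (1). It shows that a policy whose assigned treatment has no atoms guarantees only the lowest possible outcome, however small $\varepsilon$ is.

Section 3 shows that maximin policies exist and that all of them are piecewise constant outside a closed null set. Under a condition on the lower tail of outcomes, all of them use finitely many treatments. These results hold at fixed $\varepsilon$ and involve no cost of complexity.

Section 4 solves the small-shift problem for scalar doses. The optimal loss is asymptotic to $\frac52C_*^{3/5}\varepsilon^{2/5}$ for an explicit, identified constant $C_*$. Every asymptotically optimal policy must use brackets of an explicit width.

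Section 5 asks what must be assumed to justify finer personalization. Suppose individual dose-response curves have modulus of continuity $\omega$. Then $a^*$ loses an amount of order $\omega(\varepsilon)$, while the best policy loses an amount of order

$$\Phi_\omega(\varepsilon)=\min_{\varepsilon\le s\le1}\Big\{s^2+\omega(s)\sqrt{\varepsilon/s}\Big\}.\tag{2}$$

We also show how to coarsen an estimated policy. Proofs are in the Appendix.

**Related Literature.** The closest work is AC. Fan, Park, and Xu (2023) also avoid specifying the dependence between potential outcomes, by placing Wasserstein balls around the identified marginals. They develop duality theory, including for finitely many marginals. Our concern is the form of the optimal policy.

Leung et al. (2025) study estimation of robust continuous-treatment policies under Kullback–Leibler shifts, and Xu et al. (2026) study estimation of robust pricing rules. Kido (2022) and Luong et al. (2026) shift characteristics and conditional outcome distributions separately. In the latter paper, the unrestricted optimum is found by maximizing at each $x$ in turn. Brackets arise here because AC's joint neighborhood allows individuals to be sorted on their own treatment effects.

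Zhang and Misra (2022) design coarse personalization when the number of treatments is limited for practical reasons. Here that number is an outcome of the problem. In spirit, the result is closer to robust foundations for simple contracts (Carroll, 2015) and to discrete actions under rational inattention (Jung et al., 2019).

We use several known ideas. The duality is that of Blanchet and Murthy (2019) and Gao and Kleywegt (2023), and we prove it by the argument of Zhang, Yang, and Gao (2022). The least favorable coupling of finitely many outcomes is due to Lai and Robbins (1976). The link between adversarial robustness and perimeter penalties appears in binary classification (Bungert, García Trillos, and Murray, 2023; Bungert and Stinson, 2024). Trading boundaries against squared error recalls Mumford and Shah (1989), and the rounding calculation goes back to Bennett (1948).

## 2 Robust Welfare with Many Treatments

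### 2.1 Definition

Characteristics $X$ have a continuous, strictly positive density on a compact convex set $\mathcal X\subset\mathbb R^d$ with nonempty interior. Treatments lie in a compact set $\mathcal A\subset\mathbb R^m$. Norms are Euclidean. A *policy* is any Borel map $\tau:\mathcal X\to\mathcal A$. As in AC, policies do not randomize.

A *population* is a standard Borel probability space carrying $X$ and potential outcomes $Y_a\in[0,1]$ that are jointly Borel in $a$ and the individual. The experiment identifies the law of $X$ and

$$F_a(y|x)=\Pr(Y_a<y\mid X=x).$$

Note the strict inequality. The set $\mathcal P$ consists of the populations that have this law of $X$ and a version of the conditional distribution under which the display holds for every $(a,x)$. Write $q_a(\cdot|x)$ for the conditional quantile function and $\mu(a,x)$ for the conditional mean. We maintain the following condition throughout.

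**Assumption 1.** The law of $Y_a$ given $X=x$ is weakly continuous in $(a,x)$ and is never a point mass.

A *shift* of $P$ is a population $(\tilde X,\tilde Y)$, with values in the same sets, defined on an extension of the space of $P$. Its cost is

$$\mathbb E\Big[\|X-\tilde X\|+\sup_a|Y_a-\tilde Y_a|\Big].$$

Robust welfare $\mathrm{RW}(\tau;P)$ is the infimum of $\mathbb E[\tilde Y_{\tau(\tilde X)}]$ over shifts of cost at most $\varepsilon$. Let

$$\mathrm W(\tau)=\mathbb E[\mu(\tau(X),X)],\qquad \mu^*(x)=\max_a\mu(a,x),\qquad \mathrm W^*=\mathbb E[\mu^*(X)].$$

The *loss* of $\tau$ is $L_\varepsilon(\tau)=\mathrm W^*-\underline{\mathrm{RW}}(\tau)$.

### 2.2 The Robust Criterion

**Proposition 2.1.** *For every policy $\tau$ and $\varepsilon>0$,*

$$\underline{\mathrm{RW}}(\tau)=\max\Big\{0,\ \max_{\eta\ge1}\Big(\inf_{P\in\mathcal P}\mathbb E_P\Big[\inf_{z\in\mathcal X}\{Y_{\tau(z)}+\eta\|X-z\|\}\Big]-\eta\varepsilon\Big)\Big\}.\tag{3}$$

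*The same holds with $\mathcal P$ replaced on both sides by a single population or by a nonempty subclass closed under mixtures.*

Nature chooses a destination $z$ for each individual and pays $\eta$ per unit of distance. The proof is unchanged if the supremum in the cost is replaced by a sum over treatments, as in AC.

The infimum over $\mathcal P$ has a closed form when outcomes share a lowest value.

**Assumption 2.** $F_a(y|x)>0$ for all $y>0$ and all $(a,x)$.

This covers binary outcomes, as well as earnings that can be near zero under any treatment. Let $h_a(x;\tau)$ be the distance from $x$ to $\tau^{-1}(a)$, which is infinite if $a$ is unused. Define

$$\psi_\eta(x;\tau)=\int_0^1\Big(1-\sum_{a\in\mathcal A}F_a\big(y-\eta h_a(x;\tau)\,\big|\,x\big)\Big)_+dy.\tag{4}$$

**Proposition 2.2.** *Suppose Assumption 2 holds. Then the infimum over $P$ in (3) equals $\mathbb E[\psi_\eta(X;\tau)]$. If the distribution of $\tau(X)$ has no atoms, then $\underline{\mathrm{RW}}(\tau)=0$ for every $\varepsilon>0$.*

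Each treatment used near $x$ adds a term to the sum in (4), because it gives nature another chance to find a poor match. With infinitely many treatments nearby, nature can find one at negligible cost.

## 3 Maximin Policies

Proposition 2.2 rules out complete personalization. It leaves open whether it pays to personalize continuously on some subpopulation, or to interleave treatments finely. Our first main result excludes both.

**Proposition 3.1.** *Suppose Assumption 2 holds and $0<\varepsilon<\max_a\mathbb E[Y_a]$. Then:*

1. *$\underline{\mathrm{RW}}$ attains its maximum over all policies.*
2. *Every maximizer is locally constant on a relatively open subset of $\mathcal X$ of probability one.*
3. *If $\sup_{a,x}F_a(y|x)=o(y^d)$ as $y\downarrow0$, every maximizer takes finitely many values.*

By part 2, almost everyone belongs to one of countably many open, connected brackets, and all members of a bracket receive the same treatment. The restriction on $\varepsilon$ only ensures that some policy has a positive guarantee.

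## 4 Optimal Brackets

### 4.1 Sharp Asymptotics

We now consider the standard setting in which the ideal dose varies smoothly.

**Assumption 3.** The set $\mathcal A$ is convex, and $\mu(\cdot,x)$ has a unique maximizer $a^*(x)$, which is interior. The Hessian of $\mu$ in $a$ exists, is continuous in $(a,x)$, and is negative definite at $a^*(x)$. The map $a^*$ is nonconstant on $\mathcal X$ and is $C^2$ on a neighborhood of $\mathcal X$.

For exact constants, we take $m=1$ and add a condition that is not needed for rates.

**Assumption 4.** For all $(a,x)$ and $c\ge0$, $\int_0^cF_{a^*(x)}(y|x)\,dy\le\int_0^cF_a(y|x)\,dy$.

That is, the ideal dose second-order stochastically dominates the others. This is automatic for binary outcomes and for models in which the dose shifts only the location of the outcome distribution. Define

$$\kappa(x)=-\partial_a^2\mu(a^*(x),x),\qquad g(x)=\|\nabla a^*(x)\|,$$

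$$\sigma^2(x)=\int_0^1\big[q_{a^*(x)}(u|x)-q_{a^*(x)}(1-u|x)\big]^2du,$$

$$C_*=\mathbb E\Big[\big(\kappa(X)g(X)^2\sigma^4(X)/48\big)^{1/3}\Big].$$

We measure brackets in the direction in which the ideal dose changes. Let $O$ be the set of interior points of $\mathcal X$ at which $g>0$. Each $x\in O$ lies on a steepest-ascent curve of $a^*$ in $O$. Let $w(x;\tau)$ be the length of the largest open arc of this curve that contains $x$ and on which $\tau$ is constant. Set $w(x;\tau)=0$ if there is no such arc.

**Proposition 4.1.** *Suppose $m=1$ and Assumptions 3 and 4 hold. Then, as $\varepsilon\downarrow0$,*

$$\inf_\tau L_\varepsilon(\tau)\sim\tfrac52\,C_*^{3/5}\,\varepsilon^{2/5}.\tag{5}$$

*Moreover, any policies $\tau_\varepsilon$ with $L_\varepsilon(\tau_\varepsilon)\sim\inf_\tau L_\varepsilon(\tau)$ satisfy, on the event $\{X\in O\}$,*

$$\Big(\frac{C_*}{\varepsilon}\Big)^{1/5}w(X;\tau_\varepsilon)\ \to_p\ \Big(\frac{6\,\sigma^2(X)}{\kappa(X)g(X)^2}\Big)^{1/3}.\tag{6}$$

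### 4.2 Implications

To see where the exponent comes from, consider brackets of width $w$. Rounding the dose costs about $w^2$. Nature can move the share $r/w$ of people who lie within $r$ of an edge at a cost of about $r^2/w$. Its budget therefore buys harm of about $\sqrt{\varepsilon/w}$. The two losses balance when $w$ is of order $\varepsilon^{1/5}$. Proposition 4.1 shows that no measurable policy improves on this trade-off.

By (6), brackets should be wide where outcomes are dispersed. They should be narrow where dosing errors are costly or the ideal dose changes quickly. The density of $X$ matters only through the common factor $C_*$.

**Example 4.1.** Let $X$ be uniform on $[0,1]$ and $\mathcal A=[-\frac14,\frac54]$. Let outcomes be binary with $\mu(a,x)=\frac12-\frac14(a-x)^2$. The policy $a^*(x)=x$ has welfare $\frac12$ and guarantee $0$. Here $C_*^3=1/96$, so the optimal loss is asymptotically about $1.003\,\varepsilon^{2/5}$ and the optimal width is asymptotic to $(288\varepsilon)^{1/5}$. Even at $\varepsilon=10^{-6}$, this formula calls for only five brackets. $\square$

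## 5 Restricting Unobserved Heterogeneity

### 5.1 Optimal Rates

An analyst may believe that similar doses have similar effects on each individual. Let $\omega:[0,\infty)\to[0,1]$ be concave and nondecreasing, with $\omega(0)=0$. Let $\mathcal P_\omega\subset\mathcal P$ contain the populations in which every individual satisfies

$$|Y_a-Y_b|\le\omega(\|a-b\|)\qquad\text{for all }a,b.$$

Write $L^\omega_\varepsilon$ for the loss when $\mathcal P_\omega$ replaces $\mathcal P$ in (1). We call $\omega$ *admissible* in either of two cases:

- $\omega=1$ on $(0,\infty)$. This imposes no restriction, and we set $\Lambda=1$.
- For some $\Lambda\ge1$, we have $|q_a(u|x)-q_b(v|x)|\le\Lambda(\|a-b\|+|u-v|)$ for all arguments, and $\omega(s)\ge\min\{2\Lambda s,1\}$.

The second case allows somewhat more heterogeneity than rank invariance would imply. The next result holds for all $m$ and uses neither Assumption 2 nor Assumption 4.

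**Proposition 5.1.** *Suppose Assumption 3 holds. There are constants $c,C,\varepsilon_0>0$, depending only on the experiment and $\Lambda$, such that for all admissible $\omega$ and $0<\varepsilon\le\varepsilon_0$:*

1. *$c\,\Phi_\omega(\varepsilon)\le\inf_\tau L_\varepsilon^\omega(\tau)\le C\,\Phi_\omega(\varepsilon)$. The upper bound is achieved by a policy that is constant on cubes whose side minimizes (2).*
2. *$L^\omega_\varepsilon(a^*)\le C\omega(\varepsilon)$, and every $M$-Lipschitz policy with $M\ge1$ has $L_\varepsilon^\omega(\tau)\ge c\,\omega(\varepsilon)/M$.*

Taking $\omega(s)=\min\{2\Lambda s^H,1\}$ in the last two rows gives the following exact orders.

| Individual responses | Loss of $a^*$ | Optimal loss |
|---|---|---|
| Unrestricted | $1$ | $\varepsilon^{2/5}$ |
| Hölder, $0<H<\frac12$ | $\varepsilon^H$ | $\varepsilon^{2/(5-2H)}$ |
| Hölder, $\frac12\le H\le1$ | $\varepsilon^H$ | $\varepsilon^H$ |

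The threshold comes from quadratic variation. The second term in (2) is the square root of $\varepsilon\cdot\omega(s)^2/s$, and $\omega(s)^2/s$ is the order of the largest sum of squared increments of a response curve on a grid of mesh $s$. Refining the grid raises this sum exactly when $H<\frac12$.

**Remark 5.1.** Smoothness helps only through a quantitative bound. For $\omega(s)=\min\{Bs,1\}$, the value of (2) is of order $\min\{B\varepsilon,\varepsilon^{2/5}\}$, uniformly in $B\ge2\Lambda$. Knowing that responses are Lipschitz, without a bound on the constant, leaves the rate at $\varepsilon^{2/5}$.

**Remark 5.2.** Adversarial dependence is not needed. Suppose treatment is confined to $N$ equally spaced scalar doses whose outcomes are independent given $X$, as with idiosyncratic match effects. In this single population, every policy still loses at least $c\,\varepsilon^{2/5}$, uniformly in $N$. For large $N$, rounding $a^*$ to the nearest available dose loses at least $c\min\{1,\sqrt{N\varepsilon}\}$. Both claims are proved in Appendix A.4.

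**Remark 5.3.** Shape restrictions can justify smooth policies. Suppose $m=1$ and, for some constant $B$, $Y_a+Ba$ is nondecreasing in $a$ for everyone. This is monotone response (Manski, 1997) up to a linear cost. Only destinations within $1/\eta$ matter in (3), and under $a^*$ their doses lie in an interval of length $O(1/\eta)$. By monotonicity and Lipschitz continuity of $\mu$, the expected oscillation of $Y$ over that interval is $O(1/\eta)$. Taking $\eta=\varepsilon^{-1/2}$ shows that $a^*$ loses $O(\sqrt\varepsilon)$.

### 5.2 Empirical Implementation

The rate $\varepsilon^{2/5}$ can be attained without estimating individual treatment effects. Start from any estimated policy $\hat\tau$, and partition $\mathcal X$ by a grid of cubes of side $\varepsilon^{1/5}$. In each cell, draw one point uniformly and give the whole cell the treatment that $\hat\tau$ assigns to that point. Cells of zero volume receive any single treatment. Call the result $\tilde\tau$.

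**Proposition 5.2.** *Suppose Assumption 3 holds and $\varepsilon\le1$. Then, averaging over the draws,*

$$\mathbb E[L_\varepsilon(\tilde\tau)]\le C\big(\mathrm W^*-\mathrm W(\hat\tau)+\varepsilon^{2/5}\big).$$

Any method whose ordinary regret is $O(\varepsilon^{2/5})$ therefore yields a rate-optimal externally valid policy.

## 6 Conclusion

Under AC's criterion, external validity limits how finely a policy should be personalized. When the dependence among potential outcomes is unrestricted, the optimal response is to use brackets, whose width can be computed from identified quantities. Finer personalization requires assumptions about individual responses that an experiment cannot verify.

We have proved that the number of treatments is exactly finite only under a tail condition, and we have found exact constants only for scalar doses under Assumption 4. Randomized policies are outside our analysis.

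## Appendix A. Proofs

The infimum of a bounded Borel function over one argument is universally measurable and has universally measurable approximate minimizers (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50). We use completed measures throughout. The letters $c,C$ denote positive constants that may change from line to line.

### A.1 Proofs for Section 2

**Proof of Proposition 2.1.** Let $v(e)$ be the value of (1) with budget $e\ge0$. It is bounded and nonincreasing. It is convex because populations and shifts can be mixed. Taking a subgradient at $\varepsilon>0$ gives

$$v(\varepsilon)=\max_{\eta\ge0}\Big\{\inf_{e\ge0}[v(e)+\eta e]-\eta\varepsilon\Big\}.$$

The inner infimum is the infimum, over $P$ and all its shifts, of welfare plus $\eta$ times cost. For each individual, this objective is at least

$$\inf_z\big\{\min(\eta,1)Y_{\tau(z)}+\eta\|X-z\|\big\}.$$

We approach this bound by taking $\tilde X$ to be a measurable approximate minimizer. If $\eta\ge1$, we leave outcomes unchanged. If $\eta<1$, we set the single outcome $\tilde Y_{\tau(\tilde X)}$ to zero. The resulting maximand is linear in $\eta$ on $[0,1]$ and vanishes at $0$, which gives (3). ∎

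Let $\underline F(y)=\inf_{a,x}F_a(y|x)$. By the portmanteau theorem, $F_a(y|x)$ is jointly lower semicontinuous. Under Assumption 2, compactness therefore gives $\underline F(y)>0$ for $y>0$.

Let $K$ be the closed set of points in every neighborhood of which $\tau$ takes infinitely many values. Write $S(y)$ for the sum in (4). Then

$$S(y)=\infty\ \text{ for }y>\eta\operatorname{dist}(x,K),\qquad\text{so}\qquad\psi_\eta(x;\tau)\le\eta\operatorname{dist}(x,K).\tag{7}$$

**Proof of Proposition 2.2.** We first reduce to countably many treatments. For each ball $B$ with rational center and radius, collect all of $\tau(B\cap\mathcal X)$ if it is finite, and a countably infinite subset otherwise. Let $\mathcal A_0$ be the union, and put $k_a=\eta h_a(x;\tau)$.

Suppose $k_a<y$ for some $a\notin\mathcal A_0$. Then $a$ is used in a rational ball lying within distance $r<y/\eta$ of $x$. Infinitely many members of $\mathcal A_0$ are used in that ball, and each contributes at least $\underline F(y-\eta r)$ to $S(y)$. Thus either all $a$ with $k_a<y$ lie in $\mathcal A_0$, or the sum over $\mathcal A_0$ is infinite.

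In both cases we may restrict the sum to $\mathcal A_0$, and the union bound gives

$$\Pr\big(\inf_a\{Y_a+k_a\}<y\mid X=x\big)\le\min\{1,S(y)\}.$$

Integrating over $y$ shows that the infimum over $P$ is at least $\mathbb E[\psi_\eta]$.

For the converse, the case of one treatment is immediate. Otherwise take distinct $a_1,\dots,a_N\in\mathcal A_0$ with $N\ge2$, and let $S_N$ be their partial sum. Put $y^*=\sup\{y:S_N(y)\le1\}$, so that $S_N(y^*)\le1\le S_N(y^*+)$. Interpolating between the left and right limits of the summands at $y^*$ gives weights $\pi_j$ that sum to one and are measurable in $x$.

Let $U$ be uniform on $[0,1]$ and independent of $X$. Set

$$U_j=(U-\pi_1-\dots-\pi_{j-1})\bmod1,\qquad Y_{a_j}=q_{a_j}(U_j|X),$$

and $Y_a=q_a(U|X)$ for all other $a$. This population lies in $\mathcal P$. Up to null sets, the events $\{Y_{a_j}+k_{a_j}<y\}$ are disjoint for $y\le y^*$ and exhaustive for $y>y^*$. Their union therefore has conditional probability $\min\{1,S_N(y)\}$. Letting the finite set increase to $\mathcal A_0$ proves the formula.

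If $\tau(X)$ has no atoms, no nonempty relatively open set uses only finitely many treatments. Then $K=\mathcal X$, and (3) and (7) give $\underline{\mathrm{RW}}(\tau)=0$. ∎

### A.2 Proofs for Section 3

At fixed $x$, regard (4) as a function $\psi(k)$ of the nonnegative offsets $k=(k_a)$. We use three properties.

- It is nondecreasing in $k$.
- If $k'\ge k-\delta$ coordinatewise, then $\psi(k')\ge\psi(k)-\delta$. This follows by translating $y$.
- It is concave in any finite set of coordinates from $\mathcal A_0$.

For the last property, the preceding proof shows that the version of (4) with $N$ treatments is the minimum over couplings of $\mathbb E[\min\{1,\min_j(Y_{a_j}+k_{a_j})\}]$. This is concave in $k$, and $\psi$ is its limit.

**Proof of Proposition 3.1.** A constant policy $a$ guarantees at least $\mathbb E[Y_a]-\varepsilon$, so the optimal value is positive.

*Step 1: Existence.* Take a maximizing sequence $\tau_n$ with multipliers $\eta_n\in[1,1/\varepsilon]$. Along a subsequence, $\eta_n\to\eta$ and the closures of the graphs of $\tau_n$ converge in Hausdorff distance to a compact set $\mathcal G\subset\mathcal X\times\mathcal A$. Every fiber of $\mathcal G$ is nonempty. Let $\tau(x)$ be the lexicographically smallest point of the fiber at $x$. This is a Borel map.

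Take distinct treatments $a_1,\dots,a_N$ and points $z_j$ with $\tau(z_j)=a_j$. There are $z_{jn}\to z_j$ with $\tau_n(z_{jn})\to a_j$, and these treatments are eventually distinct. Write $S^{(n)}$ for the sum in (4) under $(\tau_n,\eta_n)$. Lower semicontinuity gives

$$\liminf_nS^{(n)}(y)\ge\sum_jF_{a_j}(y-\eta\|x-z_j\|\mid x).$$

Taking the supremum over all such choices, and using left continuity of $F_a$, gives $\liminf_nS^{(n)}\ge S$. By Fatou's lemma, $\limsup_n\mathbb E[\psi_{\eta_n}(X;\tau_n)]\le\mathbb E[\psi_\eta(X;\tau)]$. Hence $\tau$ is a maximizer.

*Step 2: A local modification.* Now let $\tau$ be any maximizer and $\eta$ its multiplier. Then $\tau$ maximizes $\mathbb E[\psi_\eta(X;\cdot)]$.

Given a closed set $E\subset\mathcal X$ and a treatment $a$, let $\tau'$ equal $a$ on $E$ and $\tau$ elsewhere. Use primes for its associated quantities. We have $h'_b\ge h_b$ for $b\ne a$, and $h_a'=\min\{h_a,\operatorname{dist}(\cdot,E)\}$. It follows that $S'(y)\le S(y)+F_a(y-\eta\operatorname{dist}(x,E)\mid x)$. With $\overline F=\sup_{a,x}F_a(\cdot|x)$, (7) gives

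$$\psi-\psi'\le\delta\,\overline F(\delta),\qquad\delta=\eta\big(\operatorname{dist}(x,K)-\operatorname{dist}(x,E)\big)_+,\tag{8}$$

whenever $K\ne\emptyset$.

Let $\underline\mu=\min\mu>0$. If $\tau'$ uses only $a$ within distance $r\le1/\eta$ of $x$, then

$$\psi'\ge\int_0^{\eta r}(1-F_a(y|x))\,dy\ge\eta r\underline\mu.\tag{9}$$

We also need a geometric fact. Suppose $x_0$ is interior to $\mathcal X$ and is a Lebesgue density point of a closed set $Z$. Let $B_t$ be the closed ball of radius $t$ around $x_0$. For any $\theta\in(0,1)$ and all small $t$,

$$\operatorname{dist}(\cdot,Z)\le\theta t\ \text{ on }B_{2t},\qquad\operatorname{dist}(\cdot,Z)\le\operatorname{dist}(\cdot,B_t)\ \text{ off }B_{2t}.\tag{10}$$

The first bound holds because otherwise a ball of radius $\theta t$ inside $B_{3t}$ would miss $Z$. For the second, apply the first at the point where the segment from $x$ to $x_0$ meets $\partial B_{2t}$. Note also that $\Pr(X\in B_{2t})\le C\Pr(X\in B_{t/2})$ for small $t$.

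*Step 3: $K$ is null.* If not, $K$ has an interior density point. Apply Step 2 with $Z=K$, $E=B_t$ and any $a$. By (7)–(10),

$$\psi'-\psi\ge\tfrac12\eta t\underline\mu\,\mathbb I_{B_{t/2}}-\eta\theta t\,\mathbb I_{B_{2t}}.$$

For small $\theta$ this has positive expectation, which contradicts optimality.

*Step 4: Local constancy.* Let $Z_a$ be the closure of $\tau^{-1}(a)$. For $x_0\notin K$, the set $T=\{a:x_0\in Z_a\}$ is finite and contained in $\mathcal A_0$. For some $r_0>0$, only treatments in $T$ are used within $2r_0$ of $x_0$.

Only countably many treatments are used outside $K$. Hence almost every $x_0\notin K$ is interior to $\mathcal X$ and is a density point of $Z_a$ for every $a\in T$. It suffices to show that $|T|=1$ at such points, since the set on which $\tau$ is locally constant is relatively open.

Suppose instead that $a,b\in T$ are distinct. Modify $\tau$ to equal $a$ on $B_t$, with $t\le\min\{r_0,1/\eta\}$ small. By (10), $\psi'\ge\psi$ off $B_{2t}$, and $\psi'\ge\psi-\eta\theta t$ on $B_{2t}$.

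Fix $x\in B_{t/2}$. Let $f(s)$ be the value of $\psi$ with offset $0$ for $a$, offset $s$ for the other members of $T$, and the original offsets elsewhere. Then $\psi\le f(0)+\eta\theta t$ by (10). By concavity,

$$\psi'\ge f(\eta t/2)\ge f(0)+\tfrac12\eta t\,[f(1)-f(0)].$$

Put $y_0=\min\{\eta r_0,\underline\mu/2\}$. For $y\le y_0$, treatments outside $T$ contribute nothing to the sum, and $1-F_a(y|x)\ge\underline\mu-y\ge\underline\mu/2$. Therefore

$$f(1)-f(0)\ge\int_0^{y_0}\min\{1-F_a(y|x),F_b(y|x)\}\,dy\ge\int_0^{y_0}\min\{\underline\mu/2,\underline F(y)\}\,dy=:c_0>0.$$

Thus $\psi'-\psi\ge\frac12c_0\eta t\,\mathbb I_{B_{t/2}}-\eta\theta t\,\mathbb I_{B_{2t}}$, where $c_0$ does not depend on $\theta$ or $t$. This again contradicts optimality and proves part 2.

*Step 5: Finiteness.* Suppose $K\ne\emptyset$, and apply Step 2 with $E=\{x\in\mathcal X:\operatorname{dist}(x,K)\le t\}$ for small $t$. By (8), $\psi$ falls by at most $\eta t\overline F(\eta t)$ anywhere. By (7) and (9), it rises by at least $\eta t\underline\mu/4$ within distance $t\underline\mu/4$ of $K$. That neighborhood has probability at least $ct^d$, because $\mathcal X$ is a convex body.

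Optimality therefore requires $\overline F(\eta t)\ge ct^d$ for all small $t$, contrary to the hypothesis of part 3. Hence $K=\emptyset$, and compactness shows that $\tau$ has finite range. ∎

### A.3 Proofs for Section 4

For a policy $\tau$, population $P$ and multiplier $\eta$, define

$$D(x)=\mu^*(x)-\mathbb E_P\Big[\inf_z\{Y_{\tau(z)}+\eta\|x-z\|\}\,\Big|\,X=x\Big],\qquad\mathcal L_\eta(\tau)=\sup_P\mathbb E[D(X)].$$

Proposition 2.1 says that

$$L_\varepsilon(\tau)=\min\Big\{\mathrm W^*,\ \min_{\eta\ge1}[\mathcal L_\eta(\tau)+\eta\varepsilon]\Big\}.\tag{11}$$

Taking $z=x$ gives $D(x)\ge\mu^*(x)-\mu(\tau(x),x)\ge0$. Assumption 3 and compactness give

$$c\|a-a^*(x)\|^2\le\mu^*(x)-\mu(a,x)\le C\|a-a^*(x)\|^2.\tag{12}$$

Let $\xi_x=q_{a^*(x)}(U|x)-q_{a^*(x)}(1-U|x)$ with $U$ uniform, and let $\varphi_x(t)=\mathbb E[(\xi_x-t)_+]$. By Assumption 1, $\varphi_x(t)$ is continuous in $x$ uniformly in $t$, and $\sigma^2$ is continuous and positive. Since $\xi_x$ is symmetric and bounded by one,

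$$2\int_0^1\varphi_x(t)\,dt=\sigma^2(x)/2=:\alpha(x).$$

Put $\gamma(x)=\kappa(x)g(x)^2/24$. For $x\in O$, the function $w\mapsto\alpha/w+\gamma w^2$ has the unique minimizer $(6\sigma^2/(\kappa g^2))^{1/3}$ and minimum value $\frac32(\kappa g^2\sigma^4/48)^{1/3}$. Fix $M$ above the supremum of these minimum values, and set

$$f_x(w)=\min\{\alpha(x)/w+\gamma(x)w^2,\ M\},\qquad f_x(0)=f_x(\infty)=M.$$

**Lemma A.1.** *Under the conditions of Proposition 4.1, as $\eta\to\infty$:*

1. *$\limsup\eta^{2/3}\inf_\tau\mathcal L_\eta(\tau)\le\frac32C_*$.*
2. *$\eta^{2/3}\mathcal L_\eta(\tau)\ge\mathbb E\big[f_X(\eta^{1/3}w(X;\tau))\,\mathbb I[X\in O]\big]-o(1)$, uniformly in $\tau$.*

**Proof.** Both parts use a two-treatment calculation. Conditional on $X=x$, for $t\ge0$,

$$\mathbb E[\min\{Y_a,Y_b+t\}]\ge\int_0^1\big(1-F_a(y)-F_b(y-t)\big)_+dy=\max_{0\le v\le1}\int_0^v\big(1-F_a(y)-F_b(y-t)\big)dy.\tag{13}$$

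The inequality is the union bound. It is an equality for $Y_a=q_a(U)$ and $Y_b=q_b(1-U)$. The last identity holds because the integrand is nonincreasing. When both marginals equal $F_{a^*(x)}$, the right side is $\mu^*(x)-\varphi_x(t)$.

*Part 1.* Partition $\mathcal X$ by a fixed grid of cubes of side $r$. On cell $j$, let $\bar g_j=r+\sup g$. By convexity, $a^*$ is $\bar g_j$-Lipschitz there. Fix $w_j>0$ and put $s_j=\bar g_jw_j\eta^{-1/3}$. On this cell, round $a^*(x)$ to the nearest point of $s_j(\mathbb Z+V)$, where $V$ is uniform on $[0,1]$. For large $\eta$, each value of $V$ gives a policy.

Points within $1/\eta$ of the grid faces contribute $O(1/\eta)$ to $\mathbb E[D]$. Fix any other $x$ in cell $j$. The rounding error is uniform on $[-s_j/2,s_j/2]$. The distance $\zeta$ from $a^*(x)$ to the nearest rounding threshold is uniform on $[0,s_j/2]$.

Only destinations within $1/\eta$ of $x$ matter. For large $\eta$ we have $2\bar g_j/\eta<s_j$, so these destinations use at most one dose other than $\tau(x)$, and only at distance at least $\zeta/\bar g_j$. Both doses tend to $a^*(x)$ uniformly. By (13) and Taylor's theorem, for every $P\in\mathcal P$,

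$$D(x)\le\big(\tfrac12\kappa(x)+o(1)\big)(\tau(x)-a^*(x))^2+\big(\varphi_x(\eta\zeta/\bar g_j)+o(1)\big)\,\mathbb I[\eta\zeta\le\bar g_j].$$

The errors are uniform, and the bound does not depend on $P$. Its average over $V$ is

$$\eta^{-2/3}\Big(\frac{\kappa(x)\bar g_j^2w_j^2}{24}+\frac{\sigma^2(x)}{2w_j}+o(1)\Big).$$

Replace $\kappa$ and $\sigma$ by their suprema on the cell, minimize over $w_j$, and integrate over $x$. Some value of $V$ does at least as well as the average. Letting $r\downarrow0$ proves part 1.

*Part 2.* Given $\tau$, choose the population with $Y_a=q_a(U|X)$ for $a=\tau(X)$, and $Y_a=q_a(1-U|X)$ otherwise. Let $h(x)$ be the distance from $x$ to $\{z:\tau(z)\ne\tau(x)\}$. By Assumption 4, the last expression in (13) can only increase when both marginals are replaced by $F_{a^*(x)}$. Hence

$$D(x)\ge\max\{\varphi_x(\eta h(x)),\ \mu^*(x)-\mu(\tau(x),x)\}.\tag{14}$$

We next localize. For $x_0\in O$, take the closed disc of radius $r$ centered at $x_0$ and orthogonal to $\nabla a^*(x_0)$. Flow it along the unit vector field $\nabla a^*/g$ for times in $[-r,r]$. For small $r$, this gives $C^1$ coordinates on a closed *box*. Its *slices* are steepest-ascent curves parametrized by arc length.

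Fix a small $\theta>0$, and use the subscript $0$ for values at $x_0$. Every sufficiently small box has the following properties.

- The functions $\alpha,\gamma,g$, and the density of $X$ in box coordinates, are within a factor $1\pm\theta$ of their values at $x_0$.
- The function $\underline\varphi=\inf_{x\in\text{box}}\varphi_x$ satisfies $2\int_0^1\underline\varphi\ge(1-\theta)\alpha_0$.
- For some $c_0>0$, each dose $a$ is *far* or *near*. Far means that $\mu^*-\mu(a,\cdot)\ge c_0$ on the box. Near means that $\mu^*-\mu(a,\cdot)\ge\frac12(1-\theta)\kappa_0(a-a^*)^2$ on the box.

Boxes have diameter $O(r)$ and volume of order $r^d$. By the Vitali covering theorem, finitely many disjoint boxes with these properties cover $O$ up to probability $\theta$.

Fix a slice of one box. Along it, $a^*$ increases at rate at least $(1-\theta)g_0$. If $\tau$ equals a near dose on an interval $I$ of length $w$, then (14) gives

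$$\int_ID\ge\tfrac12(1-\theta)^3\kappa_0g_0^2\,\frac{w^3}{12}=(1-\theta)^3\gamma_0w^3.\tag{15}$$

Consider the maximal open intervals of the slice on which $\tau$ is constant. At an interior point of the slice lying in none of them, $h=0$. There $D\ge\underline\varphi(0)>0$, so $\eta^{2/3}D\ge M$ for large $\eta$.

Let $I$ be a maximal interval of length $w$ that does not reach an end of the slice. On $I$ we have $w(\cdot;\tau)=w$, and $h$ is at most the arc distance to the nearer endpoint. If the dose is far or $w\le2/\eta$, then (14) shows that the average of $D$ on $I$ is at least $\min\{c_0,\int_0^1\underline\varphi\}$. For large $\eta$ this exceeds $M\eta^{-2/3}$.

Otherwise, use the first term of (14) within $1/\eta$ of each endpoint, and use (15) on the remainder. For large $\eta$,

$$\int_ID\ge(1-\theta)\frac{\alpha_0}{\eta}+(1-\theta)^3\gamma_0\Big(w-\frac2\eta\Big)^3\ge(1-\theta)^4\Big(\frac{\alpha_0}\eta+\gamma_0w^3\Big).$$

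To verify the last step, note that $(w-2/\eta)^3\ge(1-\theta)w^3$ if $w\ge6/(\theta\eta)$. For smaller $w$, we have $\gamma_0w^3\le\theta\alpha_0/\eta$ once $\eta$ is large. In every case, the average of $\eta^{2/3}D$ on $I$ is at least $(1-\theta)^4f_{x_0}(\eta^{1/3}w)$.

At most two intervals reach an end of the slice. If such an interval has length at least $(M/\gamma_0)^{1/2}\eta^{-1/3}$, then (15), or the bound $c_0$, makes the average of $\eta^{2/3}D$ on it at least $(1-\theta)^3M$. The remaining ones have total length $O(\eta^{-1/3})$.

Integrate over slices and sum over boxes. Since $f\le M$, we obtain the asserted inequality with error $CM\theta+o(1)$, uniformly in $\tau$. As $\theta$ is arbitrary, part 2 follows. ∎

**Proof of Proposition 4.1.** Lemma A.1 gives $\inf_\tau\mathcal L_\eta(\tau)\sim\frac32C_*\eta^{-2/3}$, and $C_*>0$ because $a^*$ is nonconstant. This infimum is nonincreasing in $\eta$, so it is bounded away from zero for bounded $\eta$. The relevant multipliers in (11) therefore diverge as $\varepsilon\downarrow0$. The function $\frac32C_*\eta^{-2/3}+\eta\varepsilon$ is uniquely minimized at $\eta=(C_*/\varepsilon)^{3/5}$, with value $\frac52C_*^{3/5}\varepsilon^{2/5}$. This proves (5).

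Let $\eta_\varepsilon$ be the multiplier of $\tau_\varepsilon$. Asymptotic optimality and the same minimization force

$$\eta_\varepsilon\sim(C_*/\varepsilon)^{3/5},\qquad\eta_\varepsilon^{2/3}\mathcal L_{\eta_\varepsilon}(\tau_\varepsilon)\to\tfrac32C_*.$$

By Lemma A.1(2), the nonnegative gap $f_X(\eta_\varepsilon^{1/3}w(X;\tau_\varepsilon))-\min_wf_X(w)$ tends to zero in mean on $\{X\in O\}$. Each $f_x$ is continuous on $[0,\infty]$ and has a unique minimizer. Passing to almost surely convergent subsequences gives (6). ∎

### A.4 Proofs for Section 5

The class $\mathcal P_\omega$ is closed under mixtures, and the next lemma shows that it is nonempty. Thus (11) holds for $L_\varepsilon^\omega$ with the supremum taken over $\mathcal P_\omega$. Concavity implies that $\omega$ is subadditive and that $\omega(ts)\ge t\omega(s)$ for $t\in[0,1]$.

**Lemma A.2.** *There is $\beta>0$ such that, for each admissible $\omega$ and each policy $\tau$, some $P\in\mathcal P_\omega$ satisfies*

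$$D(x)\ge\beta\,\omega(\|\tau(x)-\tau(z)\|)-\eta\|x-z\|\qquad\text{for all }x,z,\eta.\tag{16}$$

**Proof.** Since $\min\{u,v\}=\frac12(u+v)-\frac12|u-v|$ and all conditional means are at most $\mu^*$, every population in $\mathcal P$ satisfies

$$D(x)\ge\tfrac12\mathbb E\big[|Y_{\tau(x)}-Y_{\tau(z)}|\,\big|\,X=x\big]-\eta\|x-z\|.\tag{17}$$

Let $V$ be uniform on $[0,2]$ and independent of $X$, and let $\lambda(v)=\operatorname{dist}(v,2\mathbb Z)$. Define

$$Y_b=q_b\big(\lambda(V-t_b)\,\big|\,X\big),\qquad t_b=\frac{\omega(\|b-\tau(X)\|)}{4\Lambda}\le\frac14.$$

Each $\lambda(V-t_b)$ is conditionally uniform on $[0,1]$, so this population lies in $\mathcal P$. If $\omega(\|a-b\|)<1$, admissibility gives

$$|Y_a-Y_b|\le\Lambda\|a-b\|+\tfrac14\omega(\|a-b\|)\le\omega(\|a-b\|).$$

Otherwise the restriction is automatic. So the population lies in $\mathcal P_\omega$.

Condition on $X=x$ and $\lambda(V)=u\in[t_b,1-t_b]$. Then $Y_{\tau(x)}$ is fixed, while $Y_b$ equals $q_b(u\pm t_b)$ with equal probability. Hence

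$$\mathbb E\big[|Y_{\tau(x)}-Y_b|\,\big|\,X=x\big]\ge\frac12\Big(\int_{1-2t_b}^1q_b-\int_0^{2t_b}q_b\Big)\ge2\rho\,t_b,$$

where $\rho=\min_{b,x}\big(\int_{1/2}^1q_b-\int_0^{1/2}q_b\big)$. Assumption 1 gives $\rho>0$. Now (17) gives (16) with $\beta=\rho/(4\Lambda)$. ∎

**Proof of Proposition 5.1.** Write $\Phi=\Phi_\omega(\varepsilon)$. Admissibility gives $\omega(s)\ge s$ on $[0,1]$. Together with the choices $s=\varepsilon$ and $s=\varepsilon^{1/5}$ in (2), this yields

$$\varepsilon\le\Phi\le2\min\{\omega(\varepsilon),\varepsilon^{2/5}\}.\tag{18}$$

*Step 1: Upper bounds.* For any $P\in\mathcal P_\omega$ and any shift of cost at most $\varepsilon$,

$$\mathrm W(\tau)-\mathbb E[\tilde Y_{\tau(\tilde X)}]\le\varepsilon+\mathbb E\big[\omega(\|\tau(X)-\tau(\tilde X)\|)\big].\tag{19}$$

For the Lipschitz policy $a^*$, Jensen's inequality bounds the right side by $C\omega(\varepsilon)$.

Now take a grid of cubes of side $s\in[\varepsilon,1]$. An individual changes cell only if $X$ is within $r$ of a face or moves farther than $r$. Taking $r=\sqrt{\varepsilon s}$ gives

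$$\Pr(\text{cell changes})\le Cr/s+\varepsilon/r\le C\sqrt{\varepsilon/s}.\tag{20}$$

Give each cell the value of $a^*$ at one of its points. By (12), $\mathrm W^*-\mathrm W(\tau)\le Cs^2$. The integrand in (19) vanishes unless the cell changes, and it is always at most $C\omega(s)(1+\|X-\tilde X\|/s)$. Hence

$$L_\varepsilon^\omega(\tau)\le\varepsilon+C\big(s^2+\omega(s)\sqrt{\varepsilon/s}\big).$$

Minimizing over $s$ and using (18) gives the upper bound in part 1.

*Step 2: Reduction to segments.* Fix $\tau$ and $\eta$, and take the population from Lemma A.2. Since $a^*$ is nonconstant, there are $\nu\in(0,1]$ and a cube $R\subset\mathcal X$ in which one coordinate of $a^*$ increases at rate at least $8\nu$ along one edge direction. All segments below are closed, lie in $R$, and have this direction. Let $o_I$ be the diameter of $\tau(I)$.

Suppose $I$ has length $\ell$ and $o_I\le2\nu\ell$. At any two points of $I$ that are $\ell/2$ apart, the errors $\|\tau-a^*\|$ sum to at least $2\nu\ell$. Thus (12) gives

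$$o_I\le2\nu\ell\quad\Longrightarrow\quad\int_ID\ge c\,\ell^3.\tag{21}$$

*Step 3: Lower bound in part 1.* By (11), it suffices to show that $\mathbb E[D]+\eta\varepsilon\ge c\Phi$. We may therefore assume

$$\eta\varepsilon\le\beta\nu\Phi/16.\tag{22}$$

Put $\ell=\sqrt{\Phi/2}$. By (18), for small $\varepsilon$ this lies between $\varepsilon$ and the side of $R$. Since $s^2\le\Phi/2$ for $s\le\ell$, definition (2) gives

$$\omega(s)^2\ge\frac{\Phi^2s}{4\varepsilon}\qquad\text{for }s\in[\varepsilon,\ell].\tag{23}$$

We claim that $\int_ID\ge c\Phi\ell$ for every segment $I$ of length $\ell$. By (21), we may assume $o_I>2\nu\ell$.

Call a segment $J$ *steep* if $\beta\omega(o_J)\ge4\eta|J|$. Each $x\in J$ has some $z\in J$ with $\|\tau(x)-\tau(z)\|\ge o_J/3$. By (16),

$$D\ge\beta\omega(o_J)/12\qquad\text{on every steep }J.\tag{24}$$

If $I$ itself is steep, the claim follows because $\omega(o_I)\ge\nu\omega(\ell)\ge\nu\Phi/2$.

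Otherwise, starting from $I$, repeatedly bisect every segment that is not steep and has length at least $2\varepsilon$. This partitions $I$ into segments of length at least $\varepsilon$. A terminal segment $J$ that is not steep has length below $2\varepsilon$. By (18) and (22), it satisfies

$$\beta\omega(o_J)<8\eta\varepsilon\le\beta\nu\,\omega(\varepsilon)\le\beta\omega(\nu\varepsilon),$$

so $o_J<\nu|J|$.

Let $\mathcal J$ consist of the terminal segments with $o_J>\nu|J|$. All of them are steep. Adjacent terminal segments share endpoints, so the diameters $o_J$ of all terminal segments sum to at least $o_I>2\nu\ell$. It follows that $\sum_{J\in\mathcal J}o_J\ge\nu\ell$.

The parent of each $J\in\mathcal J$ is not steep, so $\beta\omega(o_J)<8\eta|J|$. Combining this with (24) gives

$$\int_JD\ge\frac{\beta^2\omega(o_J)^2}{96\,\eta}.$$

Put $s_J=\min\{o_J/\nu,\ell\}$. Then $s_J\in[\varepsilon,\ell]$, $\sum_{\mathcal J}s_J\ge\ell$, and $\omega(o_J)\ge\nu\omega(s_J)$. By (23) and then (22),

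$$\int_ID\ge\frac{\beta^2\nu^2}{96\,\eta}\cdot\frac{\Phi^2\ell}{4\varepsilon}\ge\frac{\beta\nu}{24}\,\Phi\ell.$$

This proves the claim. Nonoverlapping segments of length $\ell$ cover at least half of each line across $R$. Fubini's theorem and positivity of the density give $\mathbb E[D]\ge c\Phi$.

*Step 4: Lower bound in part 2.* Let $\tau$ be $M$-Lipschitz, and let $I$ cross all of $R$. If $o_I\le2\nu|I|$, then (21) bounds the average of $D$ on $I$ below by a constant.

Otherwise, divide $I$ into equal segments with length in $[\varepsilon,2\varepsilon]$. Each has $o_J\le M|J|$, so those with $o_J>\nu|J|$ occupy a fraction at least $\nu/M$ of $I$. On them, (16) gives $D+2\eta\varepsilon\ge\beta\nu\omega(\varepsilon)/3$.

In both cases, the average of $D+2\eta\varepsilon$ on $I$ is at least $c\,\omega(\varepsilon)/M$. Integrating over $R$ and applying (11) completes the proof. ∎

**Proof of the claims in Remark 5.2.** For conditionally independent outcomes, $\mathbb E[|Y_a-Y_b|\mid X=x]$ is at least the mean absolute deviation of $Y_b$ about its median, and hence at least $\rho$. So (17) gives (16) with $\omega=1$ on $(0,\infty)$. Steps 2 and 3 use only this property of the population, which proves the first claim.

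For large $N$, the rounded policy changes dose on every segment of length $C/N$ in $R$. By (16), $D\ge\beta/2$ on a set of probability at least $c\min\{1,N/\eta\}$. Adding $\eta\varepsilon$ and minimizing over $\eta$ proves the second claim. ∎

**Proof of Proposition 5.2.** By (19) and (20) with $s=\varepsilon^{1/5}$,

$$L_\varepsilon(\tilde\tau)\le\mathrm W^*-\mathrm W(\tilde\tau)+C\varepsilon^{2/5}.$$

If $Z$ is the point drawn in the cell containing $x$, then

$$\|\tilde\tau(x)-a^*(x)\|^2\le2\|\hat\tau(Z)-a^*(Z)\|^2+Cs^2.$$

Average over $Z$ and $x$. The density of $X$ is bounded above and away from zero, so (12) gives $\mathbb E[\mathrm W^*-\mathrm W(\tilde\tau)]\le C(\mathrm W^*-\mathrm W(\hat\tau)+s^2)$. ∎
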